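# Estimating Hidden Marginals at the Minimax Rate using Weighted Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

When each of $m$ discrete hidden variables has an exclusive view, their joint distribution can be estimated by a pseudoinverse or by a convex composite likelihood, and classical asymptotics favor the likelihood. We ask how many samples the task requires as $m$ grows, and whether either method makes do with that many. We show that each view has an *effective size* $\kappa$, the value of a small convex program, and that $\Theta(\kappa_1\cdots\kappa_m/\epsilon^2)$ samples are necessary and sufficient for $\ell_1$ error $\epsilon\lesssim m^{-1/2}$. We also find the leading constant of the minimax risk. A weighted pseudoinverse attains the optimal rate, whereas both existing methods can miss it by exponential factors. In particular, composite likelihood can need nearly the square of the optimal sample size, and this is its worst case.

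## 1. Introduction

Tensor factorization reveals how an observed variable depends on a single hidden variable (Anandkumar et al., 2014). To learn a graphical model, one also needs the joint distribution of several hidden variables, such as a clique or a neighborhood. Chaganty & Liang (2014) recover these *hidden marginals* from exclusive views in two ways: by applying a pseudoinverse to the observed moments, and by maximizing a composite likelihood. They show that the likelihood has no larger asymptotic variance, and that the two methods tie when the conditional moments are square.

Their comparison fixes the hidden marginals and treats them as one flat multinomial. It therefore does not address the main cost of the method, which is exponential in the number $m$ of variables. What is the best possible base of this exponential, and does either estimator achieve it?

In this paper, we answer both questions in three steps. First, we attach to each view a number $\kappa$, which equals the number $k$ of hidden states for a noiseless view and multiplies across views (Section 3). Second, we prove that $\kappa$ determines the minimax risk, with constants that do not depend on the views (Section 4). Third, we analyze the two existing estimators (Section 5). Table 1 summarizes the outcome.

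| Estimator | Guarantee on the base | Bad example |
|---|---|---|
| Any | at least $\kappa$ | |
| Weighted pseudoinverse | exactly $\kappa$ | none |
| Pseudoinverse | $\kappa$ if $d=k$ | base $\ge 0.4d$, while $\kappa\le 9$ |
| Composite likelihood | at most $k\kappa\le\kappa^2$ | base $\ge k^2/4$, while $\kappa\le 13k$ and $d=k$ |

*Table 1.* Growth of the sample size with $m$, for views with $k$ hidden and $d$ observed values.

## 2. Setup

Let $h_1,\dots,h_m\in[k]$ be hidden variables, $k\ge2$, with an arbitrary joint distribution $Z$, which we call the *table*. Each $h_j$ has a view $x_j\in[d]$ with conditional moments $O_j\triangleq\mathbb P(x_j\mid h_j)\in\mathbb R^{d\times k}$. As in Section 4.1 of Chaganty & Liang (2014), the views have joint distribution

$$\mu=\mathbf OZ,\qquad \mathbf O\triangleq O_1\otimes\cdots\otimes O_m .$$

Several of our results hold for any column-stochastic matrix $O$ with $K\ge2$ columns. They apply to $\mathbf O$ with $K=k^m$.

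**Problem statement.** We observe $n$ independent draws from $OZ$, with empirical distribution $\hat M$. The *risk* of an estimator is $\sup_{Z\in\Delta}\mathbb E\|\hat Z-Z\|_1$, where $\Delta$ is the probability simplex. Let $R_n(O)$ be the infimum of the risk over all estimators. The two existing estimators are

$$\hat Z^{\rm pi}=O^\dagger\hat M,\qquad \hat Z^{\rm cl}\in\arg\max_{Z\in\Delta}\sum_x\hat M[x]\log (OZ)[x].$$

When all $O_j$ equal one fixed matrix, the *base* of an estimator is the infimum of those $\lambda$ for which its risk is at most $\epsilon$ whenever $n\ge\lambda^m\,\mathrm{poly}(m,1/\epsilon)$.

**Notation.** Rows of $O$ are indexed by $x$ and columns by $h$. We write $W_h$ for row $h$ of a matrix $W$, $e_h$ for a standard basis vector, and $\|w\|_\mu^2\triangleq\sum_x\mu[x]w[x]^2$. Inequalities between vectors are entrywise. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

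### 2.1. Assumptions

**Assumption 1** (Full rank). $O$ has full column rank and no zero rows.

Zero rows correspond to values that never occur, so they can be deleted.

**Assumption 2** (Known views). $O$ is known.

Chaganty & Liang (2014) make the same simplification in their efficiency analysis. It only strengthens our minimax lower bound, and Section 4 explains how to remove it from the upper bound.

## 3. Effective size

Every left inverse $W$ of $O$ gives an unbiased estimator $W\hat M$. We measure its quality by sharing a budget of error among the entries of the table.

**Definition 1** (Effective size). A *certificate* for $O$ is a pair $(W,q)$ with $WO=I$ and $q\in\Delta$ strictly positive. Its *cost* is

$$\max_{h'}\ \sum_h \frac{\|W_h\|^2_{Oe_{h'}}}{q[h]} .$$

The *effective size* $\kappa(O)$ is the minimum cost of a certificate.

The cost is jointly convex in $(W,q)$. By Jensen's inequality, $\|W_h\|^2_{Oe_h}\ge(W_hOe_h)^2=1$. A bound on the cost therefore bounds every $1/q[h]$, and it bounds $W$ because $O$ has no zero rows. Hence the minimum is attained.

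For any certificate and any $Z\in\Delta$, the Cauchy–Schwarz inequality gives

$$\sum_h\|W_h\|_{OZ}\le\Big(\sum_h\frac{\|W_h\|_{OZ}^2}{q[h]}\Big)^{1/2}\le\sqrt{\mathrm{cost}(W,q)} .\tag{1}$$

Entry $h$ of $W\hat M$ has variance at most $\|W_h\|^2_{OZ}/n$, so

$$\mathbb E\|W\hat M-Z\|_1\le\sqrt{\mathrm{cost}(W,q)/n}.\tag{2}$$

**Relationship to Fisher information.** For a strictly positive table $Z$ with $\mu=OZ$, define

$$\Sigma\triangleq(O^\top\mathrm{diag}(\mu)^{-1}O)^{-1},\qquad \sigma_h\triangleq\sqrt{\Sigma[h,h]},\qquad \Phi(Z)\triangleq\sum_h\sigma_h .$$

Let $W^Z\triangleq\Sigma O^\top\mathrm{diag}(\mu)^{-1}$ be the weighted least squares inverse. Every left inverse $W$ satisfies $W\mathrm{diag}(\mu)(W^Z)^\top=\Sigma$. It follows that $\sigma_h=\|W^Z_h\|_\mu\le\|W_h\|_\mu$, which is the Gauss–Markov theorem. In particular, $\sigma_h^2$ is a minimum of linear functions of $Z$, so $\Phi$ is concave. Moreover,

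$$\Phi(Z)^2\le\kappa(O),\qquad \sigma_h^2\ge Z[h],\qquad \kappa(O)\ge K.\tag{3}$$

The first inequality follows from (1), and the second from $\mu\ge Z[h]\,Oe_h$. The third combines them at the uniform table.

The next lemma supplies a table that is nearly the hardest to estimate and has room to move in every coordinate.

**Lemma 1** (Balanced tables). *For each $\eta\in(0,1)$ there is a strictly positive table $Z_0$ such that, with $\sigma$, $\Phi$ and $W=W^{Z_0}$ evaluated at $Z_0$, and $q=\sigma/\Phi$:*

*(a) $Z_0\ge\eta q$;*

*(b) $\kappa(O)\le\mathrm{cost}(W,q)\le\Phi^2/(1-\eta)$;*

*(c) $|W[h,x]|\le\sigma_h\Phi/\eta$ for all $h,x$.*

*Proof.* Write $\kappa=\kappa(O)$ and let $\mathcal D=\{Z\in\Delta: Z\ge\eta^2/\kappa\}$, which contains the uniform table. For $Z\in\mathcal D$, let $q_Z=\sigma/\Phi$ and

$$g_Z[h']=\sum_h\|W_h^Z\|^2_{Oe_{h'}}/q_Z[h].$$

Both are continuous in $Z$, and $\langle g_Z,Z\rangle=\Phi(Z)^2$. Consider the correspondence

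$$Z\mapsto\{(1-\eta)p+\eta q_Z:\ p\in\arg\max_{p\in\Delta}\langle g_Z,p\rangle\}.$$

By (3), $q_Z[h]\ge\sqrt{Z[h]/\kappa}\ge\eta/\kappa$, so its values lie in $\mathcal D$. They are nonempty and convex, and the graph is closed. Kakutani's theorem gives a fixed point $Z_0$, which satisfies (a).

Since $g_{Z_0}\ge0$, we have $\Phi^2=\langle g_{Z_0},Z_0\rangle\ge(1-\eta)\max_{h'}g_{Z_0}[h']$, which gives (b). Finally, $|\Sigma[h,h']|\le\sigma_h\sigma_{h'}$ implies $|W[h,x]|\le\sigma_h\Phi\,(Oq)[x]/(OZ_0)[x]$. So (c) follows from (a). □

**Lemma 2** (Duality and product rule). *We have $\kappa(O)=\sup_Z\Phi(Z)^2$, and*

$$\kappa(O_1\otimes\cdots\otimes O_m)=\prod_j\kappa(O_j).$$

*Proof.* The first claim follows from (3) and Lemma 1(b) as $\eta\to0$. For the second, the Kronecker product of certificates is a certificate whose cost is the product of the costs. Conversely, $\Phi(Z_1\otimes\cdots\otimes Z_m)=\prod_j\Phi(Z_j)$. □

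Thus allowing dependence among the hidden variables does not increase $\sup\Phi$, and inverting the views jointly does not decrease the cost.

**Example: noise and erasures.** If the symmetries of a view act transitively on its hidden states, then by concavity the uniform table maximizes $\Phi$, and $\kappa=k\operatorname{tr}\Sigma$. Suppose the view copies its hidden variable with probability $\rho$. If it otherwise outputs a uniform value, then $\kappa=1+(k-1)/\rho^2$. If it otherwise outputs an erasure symbol, then $\kappa=1+(k-1)/\rho$.

## 4. Recovering hidden marginals

By the product rule, an optimal certificate can be found one view at a time.

> **Algorithm 1** GETMARGINALS (weighted pseudoinverse)
>
> **Input:** Conditional moments $O_1,\dots,O_m$ and empirical moments $\hat M$.
>
> **Output:** An estimate of $Z$.
>
> For each $j$, compute a minimum-cost certificate $(W_j,q_j)$ for $O_j$.
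>
> Return $(W_1\otimes\cdots\otimes W_m)\hat M$.

By (2), its risk is at most $\sqrt{\kappa(\mathbf O)/n}$. Replacing the output by an $\ell_1$-nearest point of $\Delta$ at most doubles the error. Our first main result shows that nonlinear estimators cannot improve on this rate (see the appendix for the proof).

**Theorem 1** (Minimax risk). *For every $O$ and every $n$, with $\kappa=\kappa(O)$,*

$$c\,\min\Big\{\sqrt{\frac\kappa n},\ \frac1{\sqrt{\log K}}\Big\}\ \le\ R_n(O)\ \le\ \sqrt{\frac\kappa n}.$$

*Along any sequence of problems with $K\to\infty$ and $n/(\kappa\log K)\to\infty$,*

$$R_n(O)=(1+o(1))\sqrt{\frac{2\kappa}{\pi n}} .$$

**Corollary 1** (Sample complexity). *For $\epsilon\le c/\sqrt{m\log k}$, the number of samples necessary and sufficient for risk $\epsilon$ is $\Theta\big(\epsilon^{-2}\prod_j\kappa(O_j)\big)$, with absolute constants. For identical views the smallest possible base is $\kappa(O_1)$, and Algorithm 1 attains it.*

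The logarithm in Theorem 1 is not an artifact of the proof. The risk can stay at that level over a long range of sample sizes.

**Lemma 3** (A plateau). *For every large $K$ there is a $K\times K$ matrix $O$ with $R_n(O)\le C/\sqrt{\log K}$ for all $n\ge\kappa(O)K^{-1/5}$.*

**Remarks.** If a hidden variable has several observed leaves, we can treat their tuple as one view. For a hidden clique with observed leaves, Theorem 1 then covers estimators that use all of the data, including the full likelihood.

Estimating the views does not change the base. Suppose all $O_j$ equal a fixed $O$, and held-out data give a stochastic matrix $\hat O$ within a small distance $\zeta$ of it. In this paragraph, $C$ may depend on $O$. Replacing $W$ by $(W\hat O)^{-1}W$ shows that $\kappa(\hat O)\le\kappa(O)+C\zeta$. An optimal certificate for $\hat O$ has $\hat W$ and $1/\hat q$ bounded. So its cost measured under $O$ is at most $\kappa(O)+C\zeta$, and $\|\hat WO-I\|_{1\to1}\le C\zeta$. The risk of Algorithm 1 is then at most

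$$(1+C\zeta)^m\sqrt{\kappa(O)^m/n}+(1+C\zeta)^m-1.$$

It suffices to take $\zeta$ of order $\epsilon/m$. For bottlenecks, tensor factorization achieves this, up to relabeling, from $\mathrm{poly}(m,1/\epsilon)$ samples.

## 5. Statistical efficiency

We now compare the two existing estimators with the optimum. The proofs are in the appendix.

### 5.1. Pseudoinverse

When $d=k$, the left inverse is unique, so the pseudoinverse coincides with Algorithm 1. When $d>k$, it can undervalue information that is spread over many rare values.

**Lemma 4** (Pseudoinverse). *For every even $d\ge20$ there is a $d\times2$ view $O$ with $\kappa(O)\le9$ such that, for $\mathbf O=O^{\otimes m}$, every table $Z$ and every $n\ge8^{m+1}$,*

$$\mathbb E\|\hat Z^{\rm pi}-Z\|_1\ge\tfrac13\sqrt{(0.4d)^m/n}.$$

### 5.2. Composite likelihood

The loss of the likelihood cannot grow with $d$ in this way.

**Lemma 5** (At most a square). *For every $O$, the risk of $\hat Z^{\rm cl}$ is at most*

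$$C\sqrt{K\kappa(O)\log(2+n/K)/n}.$$

*For identical views of effective size $\kappa$, its base is therefore at most $k\kappa\le\kappa^2$.*

One might expect the extra factor $K$ to be slack, particularly for square views. Our second main result shows that it is nearly attained.

**Theorem 2** (The square is needed). *Let $N\ge1$ be an integer and $L\ge1$ a real number, and suppose that*

$$A\triangleq\sqrt N(L+3)\ >\ B\triangleq4\sqrt N+L+1 .$$

*There is a square view $O$ with $k=2N+2$ and $\kappa(O)\le B^2$ that has the following property. For every $m$ there is a table $Z$ such that, with $\mathbf O=O^{\otimes m}$ and for all $n\ge CA^{2m}m\log k$,*

$$\mathbb E\|\hat Z^{\rm cl}-Z\|_1\ge\frac{A^m/144-B^m}{\sqrt n},\qquad\text{whereas}\qquad \mathbb E\|\hat Z^{\rm pi}-Z\|_1\le\frac{B^m}{\sqrt n}.$$

At the smallest permitted $n$, the first error is at least of order $m^{-1/2}$ for large $m$, while the second is exponentially small. So composite likelihood has base at least $A^2$.

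**Example: six states.** With $N=2$ and $L=10$, composite likelihood has base at least $338$, while the pseudoinverse has base less than $278$.

**Example: a quadratic gap.** With $N\ge6$ and $L=\sqrt N$, we get $A^2\ge k^2/4$ and $B^2\le13k$. Together with Lemma 5, this shows that the supremum over views of $\log(\text{base of }\hat Z^{\rm cl})/\log\kappa$ is exactly $2$.

**Remarks.** In Theorem 2, $n$ far exceeds the number $d^m$ of observable configurations, and the gap persists as $n\to\infty$. Its cause is the constraint $Z\ge0$. The table has $N^m$ zeros, and the unbiased estimate of each is negative about half the time. The likelihood repairs all of these violations in the same direction. The sampling errors largely cancel, but the repairs add up, and the poorly conditioned part of $\mathbf O$ amplifies their sum.

This is consistent with the equality of asymptotic variances in Lemma 4 of Chaganty & Liang (2014), which concerns a fixed table in the interior of $\Delta$. However, the expected error is continuous in $Z$ for each $n$. Restricting to strictly positive tables therefore leaves the worst case unchanged.

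## 6. Discussion

For directly observed variables, the $\ell_1$ minimax risk and its constant $\sqrt{2/\pi}$ are known (Han et al., 2015; Kamath et al., 2015). Theorem 1 extends these results to arbitrary known views, with $\kappa$ in place of the alphabet size.

The closest work on indirect observations comes from local privacy. Pastore & Gastpar (2021) compute asymptotic losses for a fixed invertible channel, and Ye & Barg (2019) find asymptotically optimal private mechanisms. Vinterbo (2018) computes the covariance of the Kronecker inverse for randomized bits, and McKenna et al. (2020) reconstruct with weighted pseudoinverses. For fixed $O$ and $n\to\infty$, an expression for the risk in terms of $\Sigma$ is classical. To our knowledge, the product rule and a matching lower bound that is uniform over all $O$ from $n\asymp\kappa\log K$ onward are new. Both are needed when $m$ grows.

Population recovery studies binary noise and erasures under the $\ell_\infty$ loss, where subexponentially many samples suffice (Polyanskiy et al., 2017; De et al., 2020). Under Gaussian noise, Juditsky & Nemirovski (2018) show that linear estimators found by convex programming are minimax up to logarithmic factors over a broad class of signal sets. Proving a product rule by multiplying optimality certificates is an idea familiar from Gallager (1965).

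Likelihood and least squares methods are known to be suboptimal over some large or specially shaped classes (Birgé & Massart, 1993; Chatterjee, 2014). For mixtures, recent results point the other way: maximum likelihood attains the minimax Hellinger rate for sub-Gaussian mixtures of Gaussians in fixed dimension (Wang & Li, 2026). Theorem 2 exhibits a failure for the mixing weights under powers of a single $6\times6$ matrix, and Lemma 5 limits how large such a failure can be.

Two questions remain open. Corollary 1 requires error of order $m^{-1/2}$ or smaller, and we do not determine the growth rate for Kronecker powers at a fixed constant error. Lemma 3 suggests that it could be smaller. We also do not know whether composite likelihood attains the optimal base when the hidden variables are binary.

## A. Proofs

Let $\bar X$ be the average of $n$ independent copies of a centered variable $X$ with variance $s^2>0$ and $|X|\le b$. We use two facts:

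$$\mathbb E|\bar X|\le s\sqrt{2/(\pi n)}+b/n,\tag{4}$$

$$\mathbb E|\bar X|\ge s/(2\sqrt n)\quad\text{if } n\ge b^2/s^2.\tag{5}$$

The first holds because the Wasserstein-1 distance from $\sqrt n\bar X/s$ to a standard normal is at most $\mathbb E|X|^3/(s^3\sqrt n)$ (Goldstein, 2010). The second follows from $\mathbb E\bar X^4\le4s^4/n^2$ and Hölder's inequality in the form $\mathbb E|\bar X|\ge(\mathbb E\bar X^2)^{3/2}/(\mathbb E\bar X^4)^{1/2}$.

### A.1. Theorem 1

**Upper bounds.** The first is (2). For the sharp constant, use $W\hat M$ with $W$ from Lemma 1. By (1), (3), (4) and parts (b) and (c) of that lemma, its risk is at most

$$\sqrt{\frac{2\kappa}{\pi n(1-\eta)}}+\frac{2\kappa}{\eta n}.$$

Let $n/\kappa\to\infty$ and then $\eta\to0$.

For the lower bounds, we put a Gaussian prior around a balanced table and reduce each coordinate to a family of tests, following the method of Ziv & Zakai (1969).

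**Hard directions.** Take $Z_0$ and $W$ from Lemma 1, and let $\mu_0=OZ_0$. The matrix $\Gamma\triangleq\Sigma-Z_0Z_0^\top$ is the covariance of column $x$ of $W$ when $x\sim\mu_0$. Since $\Sigma^{-1}Z_0=O^\top\mathbf 1=\mathbf 1$, we have $\Gamma\mathbf 1=0$.

Put $s_h=\sqrt{\Gamma[h,h]}$. By (3), $s_h^2\ge Z_0[h]-Z_0[h]^2>0$. Also $\sigma_h-Z_0[h]\le s_h\le\sigma_h$. The direction $v_h\triangleq\Gamma e_h/s_h$ satisfies $v_h[h]=s_h$, and

$$f_h(x)\triangleq\frac{(Ov_h)[x]}{\mu_0[x]}=\frac{W[h,x]-Z_0[h]}{s_h}$$

has mean $0$ and variance $1$ under $\mu_0$.

**The prior.** Fix $T\ge1$ and $n_0\ge n$, and draw $\delta\sim\mathcal N(0,T^2\Gamma/n_0)$. Let

$$\mathcal B=\{\delta:\mathbf 1^\top\delta=0,\ |\delta|\le\eta Z_0\}.$$

Lemma 1(a) gives $Z_0[h]\ge\eta s_h/\sqrt\kappa$, so

$$\mathbb P(\delta\notin\mathcal B)\le p_0\triangleq2K\exp\Big(-\frac{\eta^4n_0}{2T^2\kappa}\Big).$$

For $\delta\in\mathcal B$, the vector $Z_0+\delta$ is a table, and $\mu_\delta\triangleq O(Z_0+\delta)$ lies between $(1-\eta)\mu_0$ and $(1+\eta)\mu_0$. Let $P_\delta$ be the law of $n$ draws from $\mu_\delta$. Let $\Pi$ be the law of $\delta$ restricted to $\mathcal B$, without renormalization.

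**Reduction to testing.** Fix $h$ and $t>0$. Put $u=2tv_h/\sqrt{n_0}$, and let $\Pi'$ be the image of $\Pi$ under $\delta\mapsto\delta-u$. The Gaussian vector $\delta$ is the sum of $\xi Tv_h/\sqrt{n_0}$, with $\xi$ standard normal, and an independent vector. Shifting it by $u$ therefore changes its law by at most $t/T$ in total variation. Hence the minimum $\Pi\wedge\Pi'$ has mass at least $1-t/T-2p_0$.

Given an estimator, let $E_\delta$ be the event $\hat Z[h]\ge Z_0[h]+\delta[h]+ts_h/\sqrt{n_0}$. Under parameter $\delta$, this event is an overestimate by at least $ts_h/\sqrt{n_0}$. Under $\delta+u$, its complement is an underestimate by at least that amount. Thus

$$\begin{aligned}\int P_\delta\Big(\big|\hat Z[h]-Z_0[h]-\delta[h]\big|\ge\tfrac{ts_h}{\sqrt{n_0}}\Big)d\Pi&\ge\int\big(P_\delta(E_\delta)+P_{\delta+u}(E_\delta^c)\big)\,d(\Pi\wedge\Pi')\\&\ge(1-t/T-2p_0)_+\,(1-\tau_h(t)),\end{aligned}$$

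where $\tau_h(t)$ is the supremum of $\mathrm{TV}(P_\delta,P_{\delta+u})$ over $\delta,\delta+u\in\mathcal B$. Integrating over $t$ and summing over $h$ gives

$$R_n(O)\ge\sum_h\frac{s_h}{\sqrt{n_0}}\int_0^\infty(1-t/T-2p_0)_+\,(1-\tau_h(t))\,dt.\tag{6}$$

The likelihood ratio of one observation is $1+y$, where $y=2tf_h\mu_0/(\sqrt{n_0}\,\mu_\delta)$. Under $\mu_\delta$,

$$\mathbb Ey=0,\qquad n\,\mathbb Ey^2\le4t^2/(1-\eta).\tag{7}$$

**The bound for all $n$.** Take $\eta=1/4$, $T=1$ and $n_0=\max\{n,C\kappa\log K\}$, with $C$ large enough that $p_0\le1/8$. For $t\le1/4$, (7) bounds $\mathrm{KL}(P_{\delta+u}\|P_\delta)$ by $1/3$. Pinsker's inequality then gives $\tau_h(t)\le1/2$. So (6) yields $R_n(O)\ge(\Phi-1)/(16\sqrt{n_0})$. Since $\Phi^2\ge3\kappa/4$ and $\kappa\ge2$, we have $\Phi-1\ge\sqrt\kappa/7$, which proves the claim.

**The sharp constant.** Fix $\eta$ and $T$, and take $n_0=n$, so that $p_0\to0$. In (6), keep only those $h$ with $\sigma_h\ge2Z_0[h]$. Their values $s_h$ sum to at least $\Phi-2$, and each satisfies $s_h\ge\sigma_h/2$. Lemma 1(c) then gives $|f_h|\le4\sqrt\kappa/\eta$. Hence $\max_x|y(x)|\to0$, uniformly in these $h$ and in $\delta$.

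Along any subsequence of choices of $h$ and $\delta$ on which $n\mathbb Ey^2\to v$, Taylor expansion and Lindeberg's theorem show that the log-likelihood ratio $\Lambda$ converges in law to $\mathcal N(-v/2,v)$. Consequently

$$1-\mathrm{TV}(P_\delta,P_{\delta+u})=\mathbb E\min(1,e^\Lambda)\to\mathbb P(|\xi|\ge\sqrt v/2).$$

Using (7), Fatou's lemma and $\kappa\ge K\to\infty$, we obtain

$$\liminf\sqrt{n/\kappa}\,R_n(O)\ge\sqrt{1-\eta}\int_0^T\Big(1-\frac tT\Big)\,\mathbb P\Big(|\xi|\ge\frac t{\sqrt{1-\eta}}\Big)dt.$$

As $T\to\infty$ and $\eta\to0$, the right side tends to $\mathbb E|\xi|=\sqrt{2/\pi}$. □

### A.2. Lemma 3

We build a view that is weak only on a subspace in which positivity leaves few distinguishable candidates.

**The subspace.** Let $r=\lfloor K^{1/4}\rfloor$ and $g\sim\mathcal N(0,I_r)$. There are vectors $g_1,\dots,g_K$ of norm at most $2\sqrt r$ such that, for all $\theta_1,\dots,\theta_r$ in the unit ball,

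$$\Big|\frac1K\sum_h\max_i\langle g_h,\theta_i\rangle-\mathbb E\max_i\langle g,\theta_i\rangle\Big|\le\frac1{10}.\tag{8}$$

Indeed, independent copies of $g$ satisfy the norm bound with high probability. For a fixed tuple, Gaussian concentration bounds the probability of a deviation above $1/20$ by $2e^{-K/800}$. A union bound over a $1/K$-net of at most $(3K)^{r^2}$ tuples gives (8).

Put $v(\theta)=(\langle g_h,\theta\rangle/K)_h$. Applying (8) to $\pm\theta$ gives $\frac23\|\theta\|_2\le\|v(\theta)\|_1\le\|\theta\|_2$. Let $V$ consist of those $v(\theta)$ that sum to zero, so that $\dim V\ge r-1$. Let $P$ and $P'$ be the orthogonal projections onto $V$ and $(V+\mathbb R\mathbf 1)^\perp$. Each $v\in V$ satisfies $|v[h]|\le3\sqrt{r/K}\,\|v\|_2$, so $P[h,h]\le9r/K$.

Suppose that $Z$ and $Z+v(\theta_1),\dots,Z+v(\theta_r)$ are tables. Then $\|\theta_i\|_2\le3$ and $\sum_h\max_i(-v(\theta_i)[h])\le1$. By (8), $\mathbb E\max_i\langle g,-\theta_i\rangle\le1.3$. Sudakov's inequality bounds this expectation below by $c\sqrt{\log r}\min_{i\ne j}\|\theta_i-\theta_j\|_2$. Thus every fiber $\Delta\cap(Z+V)$ has an $\ell_1$-net of radius $C/\sqrt{\log K}$ with fewer than $r$ points.

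**The view.** For $b\ge2K$, let

$$O=\frac{\mathbf 1\mathbf 1^\top}K+\frac{P'}{2K}+\frac Pb.$$

This matrix is stochastic, its entries lie in $[\frac1{2K},\frac3{2K}]$, and $\|O^{-1}\|_2=b$. At the uniform table $\Sigma\succeq b^2P/K$, so

$$\sqrt{\kappa(O)}\ge b\sum_h\sqrt{P[h,h]/K}\ge b\,\frac{r-1}{3\sqrt r}.$$

Take $n=2\lceil b^2\log^2K\rceil$, which is at most $\kappa(O)K^{-1/5}$ for large $K$. We now fix $K$ and let $b\to\infty$.

**The estimator.** On the first half of the data, $2KP'\hat M$ estimates $P'Z$ with expected error $o(1)$, uniformly in $Z$. Choose a table $\tilde Z$ whose projection $P'\tilde Z$ is nearest to this estimate. By the error bound of Hoffman (1952), the distance from $Z$ to the fiber of $\tilde Z$ is at most $\|P'(Z-\tilde Z)\|_2$ times a constant depending only on $V$. Let $\{Z_i\}$ be the net of that fiber.

On the second half, compute $Y=O^{-1}\hat M$. Let $a$ range over the at most $r^2$ vectors $\mathrm{sign}(Z_i-Z_j)$, and output the $Z_i$ minimizing $\max_a|a^\top(Y-Z_i)|$, as in Devroye & Lugosi (2001). By the triangle inequality, the error is at most

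$$3\min_i\|Z_i-Z\|_1+2\max_a|a^\top(Y-Z)|.$$

The entries of $a^\top O^{-1}$ are bounded by $b\sqrt K$ and have second moment at most $3b^2/2$ under $OZ$. By Bernstein's inequality, the second term has expectation at most $C/\sqrt{\log K}+o(1)$. The first term obeys the same bound by construction. Take $b$ large, and note that $R_n$ is nonincreasing in $n$. □

### A.3. Lemma 4

Write $d=2r+2$, so that $r\ge9$. Let $O$ have columns $u+v$ and $u-v$, where

$$u=\Big(\tfrac14,\tfrac14,\underbrace{\tfrac1{4r},\dots,\tfrac1{4r}}_{2r}\Big),\qquad v=\Big(\tfrac1{8\sqrt r},-\tfrac1{8\sqrt r},\underbrace{\tfrac1{8r},\dots,\tfrac1{8r}}_{r},\underbrace{-\tfrac1{8r},\dots,-\tfrac1{8r}}_{r}\Big).$$

Let $w$ be zero on the first two values and $2\,\mathrm{sign}(v)$ elsewhere. The rows $\frac12\mathbf 1\pm w$, with uniform $q$, form a certificate of cost $9$.

Since $u\perp v$, the rows of $O^\dagger$ are $\frac12(u/\|u\|_2^2\pm v/\|v\|_2^2)$. Their entries are $\frac r{r+1}\pm\sqrt r$ on the first two values and $\frac1{r+1}\pm1$ elsewhere. The first two values have total probability $1/2$ under either hidden state.

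Put $a=(\sqrt r-1)^2/2\ge2$. For each $h$, the variable $\mathbf O^\dagger[h,x]$ has mean $Z[h]$ and second moment at least $a^m$, so its variance is at least $a^m/2$. Its absolute value is at most $(\sqrt r+1)^m\le(8a)^{m/2}$. Thus (5) applies when $n\ge8^{m+1}$. Summing over the $2^m$ entries bounds the error below by $\sqrt{(4a)^m/(8n)}$, and $4a\ge0.4d$. □

### A.4. Lemma 5

Let $\mu=OZ$ and $\hat\mu=O\hat Z^{\rm cl}$, and take an optimal certificate. By Cauchy–Schwarz and (1),

$$\|\hat Z^{\rm cl}-Z\|_1\le2\sum_h\|W_h\|_{(\mu+\hat\mu)/2}\,\big\|\sqrt{\hat\mu}-\sqrt\mu\big\|_2\le2\sqrt{\kappa(O)}\,\big\|\sqrt{\hat\mu}-\sqrt\mu\big\|_2 .\tag{9}$$

We bound the last factor by a standard bracketing argument (Wong & Shen, 1995). Round the entries of a table up to multiples of $1/n$ and multiply by $O$. This produces at most $Q=\binom{n+2K}K$ vectors $\nu$, each of mass at most $1+K/n$. For each one, let $\alpha(\nu)=\sum_x\sqrt{\mu[x]\nu[x]}$. The product of $\sqrt{\nu/\mu}$ over the sample has expectation $\alpha(\nu)^n$.

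For the vector $\hat\nu$ obtained from $\hat Z^{\rm cl}$, this product is at least $1$. Summing over $\nu$ with $\alpha(\nu)>0$ gives $\mathbb E\,\alpha(\hat\nu)^{-n}\le Q$. By Jensen's inequality, $\mathbb E[1-\alpha(\hat\nu)]\le(\log Q)/n$. Finally,

$$\|\sqrt{\hat\nu}-\sqrt\mu\|_2^2\le2(1-\alpha(\hat\nu))+K/n,\qquad\|\sqrt{\hat\nu}-\sqrt{\hat\mu}\|_2^2\le K/n,$$

and $\log Q\le K\log(e(2+n/K))$. Substituting into (9) completes the proof. □

### A.5. Theorem 2

We construct a view for which the composite likelihood can be maximized in closed form with high probability.

**The view.** The observed values are pairs $(b,y)$ with $b\in\{0,\dots,N\}$ and $y=\pm1$. There are three kinds of hidden state:

- $\mathsf t_b$, for $b\in[N]$, emits $(b,+1)$ or $(0,+1)$ with equal probability.
- $\mathsf f_b$, for $b\in[N]$, emits $(b,+1)$ or $(b,-1)$ with equal probability.
- $\mathsf a_\pm$ emits $(0,y)$ with probability $(1\pm y/L)/2$.

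Direct multiplication shows that $W=O^{-1}$ has the following entries for $b\in[N]$, and is zero elsewhere:

$$\begin{aligned}W[\mathsf t_b,(b,y)]&=2y,& W[\mathsf a_\pm,(b,y)]&=-y(1\pm L)/2,\\ W[\mathsf f_b,(b,y)]&=1-y,& W[\mathsf a_\pm,(0,y)]&=(1\pm Ly)/2.\end{aligned}$$

Define three distributions on the hidden states:

| | $\mathsf t_b$ | $\mathsf f_b$ | $\mathsf a_\pm$ |
|---|---|---|---|
| $\varphi$ | $0$ | $1/N$ | $0$ |
| $(L+3)\,p$ | $2/N$ | $1/N$ | $(L\pm1)/2$ |
| $B\,q$ | $2/\sqrt N$ | $2/\sqrt N$ | $(L+1)/2$ |

For every observed value $x$, we have $\sum_aW[a,x]^2/q[a]\le B^2$. Hence $\kappa(O)\le B^2$, and (2) gives the stated bound for $\hat Z^{\rm pi}$. We also record three properties.

- **(P1)** For each state $a$, the nonzero numbers $yW[a,(b,y)]$ with $b\ge1$ all have the same sign.
- **(P2)** For each $a$, $\sum_{b\ge1,y}|W[a,(b,y)]|=2N(L+3)p[a]$. For each $b\ge1$, $\sum_{a,y}|W[a,(b,y)]|=2(L+3)$.
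- **(P3)** Each of $O\varphi$, $Op$ and $Oq$ gives every $(b,y)$ with $b\ge1$ probability at most $1/(2N)$. Under each of them, $\|W_a\|\le Bq[a]$. Also $|W[a,x]|\le B^2q[a]$.

**The table.** Boldface denotes $m$-th Kronecker powers, and $K=k^m$. For $\beta\in[N]^m$, let $\mathsf t_\beta=(\mathsf t_{\beta_1},\dots,\mathsf t_{\beta_m})$. Set $Z[\mathsf t_\beta]=0$ for all $\beta$. On all other configurations set

$$Z=\tfrac13\mathbf p+\tfrac13\mathbf q+\gamma\boldsymbol\varphi,$$

where $\gamma\in[\frac13,1]$ makes the total mass one. Let $\mu=\mathbf OZ$.

Let $X_\beta$ be the block of $2^m$ observations $x=((\beta_1,y_1),\dots,(\beta_m,y_m))$. Split it into halves $X_\beta^\pm$ according to the parity $\chi(x)=\prod_jy_j$, and let $X=\bigcup_\beta X_\beta$. Since $\mathbf O\boldsymbol\varphi$ is uniform on $X$, (P3) gives

$$\tfrac13(2N)^{-m}\le\mu[x]\le2(2N)^{-m}\qquad(x\in X).\tag{10}$$

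For every distribution $\nu$ on the observations,

$$(\mathbf W\nu)[\mathsf t_\beta]=2^m\big(\nu(X_\beta^+)-\nu(X_\beta^-)\big).\tag{11}$$

In particular, $\mu(X_\beta^+)=\mu(X_\beta^-)$. Define the violations

$$D_\beta=\big(\hat M(X_\beta^-)-\hat M(X_\beta^+)\big)_+ .$$

Each is the positive part of an average of centered variables that are bounded by $1$ and have variance $\mu(X_\beta)\in[\frac13N^{-m},2N^{-m}]$.

**A good event.** Let $\mathcal E$ be the event that:

1. $\hat M[x]/\mu[x]\in[\frac12,\frac32]$ for all $x\in X$;
2. $|\mathbf W(\hat M-\mu)|\le\mathbf q/3$;
3. $D_\beta\le C_1\sqrt{\log K/(nN^m)}$ for all $\beta$.

Each condition consists of at most $K$ bounds on averages. For the second, (P3) shows that $\mathbf W[h,x]/\mathbf q[h]$ is bounded by $B^{2m}$ and has second moment at most $2B^{2m}$. We have $n\ge CA^{2m}\log K$ and $A^2\ge\max(B^2,2N)$. Bernstein's inequality and a union bound therefore give $\mathbb P(\mathcal E^c)\le10^{-4}$, for a suitable absolute constant $C_1$ and all sufficiently large $C$.

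**Solving the likelihood problem.** We work on $\mathcal E$. By (11), every distribution $\nu=\mathbf OZ'$ with $Z'\in\Delta$ satisfies $\nu(X_\beta^+)\ge\nu(X_\beta^-)$ for all $\beta$. We first maximize $\sum_x\hat M[x]\log\nu[x]$ under these constraints alone.

The objective separates into three kinds of terms: the masses of the blocks and of the points outside $X$, the split of each block into halves, and the conditional distributions within halves. Only the splits are constrained. The unique maximizer therefore agrees with $\hat M$, except that it equalizes the two halves of each violated block:

$$\nu[x]-\hat M[x]=\chi(x)\,D_\beta\,\frac{\hat M[x]}{2\hat M(X_\beta^{\chi(x)})}\qquad(x\in X_\beta).$$

By (10) and the first condition of $\mathcal E$, the fraction lies between $2^{-m}/18$ and $18\cdot2^{-m}$. By (P1), there is no cancellation when we apply $\mathbf W$:

$$\big|\mathbf W(\nu-\hat M)\big|[h]=\sum_{x\in X}|\mathbf W[h,x]|\,\big|\nu[x]-\hat M[x]\big|.\tag{12}$$

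Using (P2) and the third condition of $\mathcal E$,

$$\big|\mathbf W(\nu-\hat M)\big|\le18N^m(L+3)^m\max_\beta D_\beta\ \mathbf p\le18C_1A^m\sqrt{\frac{\log K}n}\ \mathbf p\le\frac{\mathbf p}3$$

once $C$ is large. Together with the second condition, this shows that

$$\mathbf W\nu=Z+\mathbf W(\hat M-\mu)+\mathbf W(\nu-\hat M)$$

is nonnegative away from the configurations $\mathsf t_\beta$. It is nonnegative on them by (11). It sums to one because $\mathbf 1^\top\mathbf W=\mathbf 1^\top$. The maximizer of the relaxed problem is thus feasible for the original one, and $\hat Z^{\rm cl}=\mathbf W\nu$ on $\mathcal E$.

**The error.** Summing (12) over $h$ and using (P2), we get

$$\|\hat Z^{\rm cl}-\hat Z^{\rm pi}\|_1\ge\frac{(L+3)^m}{18}\sum_\beta D_\beta\qquad\text{on }\mathcal E.$$

By (5), $\mathbb ED_\beta\ge\frac14\sqrt{\mu(X_\beta)/n}\ge\frac17(nN^m)^{-1/2}$. By Cauchy–Schwarz, $\mathbb E[D_\beta\mathbf 1_{\mathcal E^c}]\le\frac{\sqrt2}{100}(nN^m)^{-1/2}$. Hence $\mathbb E[D_\beta\mathbf 1_{\mathcal E}]\ge\frac18(nN^m)^{-1/2}$. Summing over the $N^m$ blocks gives

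$$\mathbb E\|\hat Z^{\rm cl}-\hat Z^{\rm pi}\|_1\ge\frac{A^m}{144\sqrt n}.$$

The theorem follows from the triangle inequality and $\mathbb E\|\hat Z^{\rm pi}-Z\|_1\le B^m/\sqrt n$. □
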